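# Certainty Intervals by Simulation: A Sharp Threshold for Markov Chains with Row-wise Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markov models behind many cost-effectiveness studies have too many states to list and can only be simulated. We ask how many simulated trajectories are needed to find the best-case and worst-case values of such a model when each row of its transition matrix lies in its own uncertainty set. We assume that the simulation can be restarted from states already encountered, that each uncertain row has a bounded number of successors, and that the total reward has nominal variance at most one. For horizon $T$, the worst-case cost is governed by $\Lambda$, the largest sum of squared $\chi^2$ radii along a trajectory, and does not involve the number of states. At fixed accuracy, the cost is polynomial in $T$ if and only if $\Lambda$ stays bounded. For a common radius, this means a radius of order at most $T^{-1/2}$. For fixed $\Lambda$, the optimal degree of the polynomial is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as the error $\varepsilon$ tends to zero, so no method is polynomial in both $T$ and $1/\varepsilon$. For binomial confidence intervals at a fixed level, the threshold is reached when the number of observations per parameter is of the order of the horizon.

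## 1 Introduction

An economic evaluation of a new treatment or test usually rests on a Markov model whose transition probabilities come from small studies. Goh et al. (2018) proposed reporting the *certainty interval* of such a model, which is the range of its value over all transition matrices in an uncertainty set. They showed that for row-wise sets the end-points solve a Bellman equation and can be found by policy iteration.

That method stores a value for every state. Their colorectal cancer model has 11 principal health states, but surveillance rules and timers enlarge it to more than 15,000 states, and they report that direct optimization already exceeded the available memory. A patient-level model that records individual lesions, risk factors and test histories cannot be tabulated at all. Analysts evaluate it by simulating patients, which gives the nominal value to within $\varepsilon$ standard deviations from about $\varepsilon^{-2}$ trajectories.

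This raises the question that we study: *Can the aggregate effect of data uncertainty also be found by simulation, and at what cost?* The worst case involves one optimization per period, each nested inside the previous one. Generic simulation methods for such problems are exponential in the horizon. However, they treat nature as an unrestricted controller, whereas data confine nature to small changes in each row.

### 1.1 Contributions

We give upper and lower bounds on the number of trajectories. Throughout, uncertainty is row-wise, uncertain rows have at most $d$ successors, simulation can be restarted, and the nominal reward variance is at most one. Let $\Lambda$ bound the sum of squared $\chi^2$ radii along a trajectory of length $T$. If all radii are at most $\gamma$, one may take $\Lambda=\gamma^2T$. For fixed $d$, the worst-case cost behaves as follows.

1. **A threshold.** At fixed accuracy, the cost is polynomial in $T$ exactly when $\Lambda$ is bounded. For $\Lambda$ between a large constant and $T/2$, it is $(T/\Lambda)^{\Theta(\Lambda)}$.
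2. **The optimal degree.** For fixed $\Lambda$, the degree in $T$ is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. The upper and lower bounds have the same leading constant.
3. **The discounted model.** With bounded rewards and a fixed error $\varepsilon\le1/64$, the same threshold holds in the model of Goh et al., with $1/(1-\alpha)$ in place of $T$.

The lower bounds hold for all adaptive randomized algorithms, even when every uncertain row is a coin with an interval for its probability of heads.

### 1.2 Application to Patient-Level Models

Suppose that every uncertain probability has the usual binomial confidence interval from $n_{\rm obs}$ observations, at a fixed confidence level. Then $\Lambda$ is of order $T/n_{\rm obs}$. Scarce data therefore widen the certainty interval and also make it harder to compute, and the transition occurs when $n_{\rm obs}$ is of order $T$.

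A second case concerns rare events with bounded relative uncertainty. If the cumulative hazard and the number of events per patient are bounded, then $\varepsilon^{-2-o(1)}$ trajectories suffice for every horizon and every number of states.

### 1.3 Organization of the Paper

We discuss earlier work in §2. The model and the lower bounds are in §3. In §4 we give the algorithm and compare the two bounds, and §5 applies them to the two cases above. We conclude in §6. The Appendix contains the proofs.

## 2 Related Literature

Dynamic programming under row-wise uncertainty is developed by Iyengar (2005) and Nilim and El Ghaoui (2005). Goh et al. (2018) allow rows to be mixtures of uncertain factors. These methods enumerate the states. Sample complexity bounds for tabular $\chi^2$ uncertainty grow with the number of states (Shi et al. 2023), and the continuous-state guarantees of Li et al. (2026) involve a function approximation error. We assume no approximating class.

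Several simulation methods avoid dependence on the number of states. Sparse sampling (Kearns et al. 2002) does so at a cost exponential in the horizon, which is unavoidable for general control problems. Beck et al. (2023) obtain cost polynomial in $1/\varepsilon$, with a degree that grows with the effective horizon. Work on repeatedly nested expectations seeks optimal rates in $\varepsilon$ at a given depth (Syed and Wang 2023, Şen et al. 2026). For optimal stopping, Chen and Goldberg (2018) obtain cost polynomial in $T$ at each fixed accuracy. We are not aware of earlier bounds that determine how the cost depends jointly on the horizon and the size of the uncertainty.

Our algorithm belongs to the multilevel Picard family of E et al. (2021), which builds on multilevel Monte Carlo (Giles 2008). The closest member is that of Hutzenthaler et al. (2019). It solves heat equations with gradient-dependent nonlinearities and Lipschitz data at fully polynomial cost. Our lower bound shows that no such guarantee is possible for general chains. We also use the view of ambiguity as the driver of a backward equation (Chen and Epstein 2002), and Lemma 1 is a discrete form of the weighted estimate of El Karoui et al. (1997). What we add on this side is a sampling rule and an analysis that need no regularity in the state and attain the optimal degree in $T$.

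The lower bound borrows two techniques. One is moment matching for the absolute value (Lepski et al. 1999, Cai and Low 2011). The other is the practice of answering queries without consulting a hidden bit, from composition theorems in query complexity (Ben-David and Kothari 2018, Gavinsky et al. 2019). Our uncertain coins are the sources of Santha and Vazirani (1986).

**Notation**

For a probability vector $p$ and a function $u$, write $p\cdot u=\sum_y p(y)u(y)$. Logarithms are natural, and TV denotes total variation distance. References to numbered statements of Goh et al. follow their working-paper version.

## 3 Model

The state space is finite and is divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_T$. A state may encode an entire patient history. Each nonterminal state $x$ has a nominal distribution $p_x$ on the next layer, whose support we call the *successors* of $x$. It also has a nonempty compact set $\mathcal Z_x$ of distributions on those successors. The state is *precise* if $\mathcal Z_x=\{p_x\}$ and *uncertain* otherwise.

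Each state has a real reward $r(x)$, and a trajectory earns $R=\sum_{t=0}^T r(X_t)$. The certainty interval $[\underline f,\overline f]$ runs from the minimum to the maximum of the expected value of $R$, as one row is chosen from each $\mathcal Z_x$. Backward induction gives $\underline f=v(x_0)$, where $v=r$ on $\mathcal X_T$ and

$$v(x)=r(x)+\min_{z\in\mathcal Z_x}z\cdot v. \tag{1}$$

Negating the rewards exchanges the two end-points, so it is enough to treat either one.

An algorithm learns about the chain through *runs*. A run from $x$ returns a nominal trajectory from $x$ to the last layer, together with its rewards. For each uncertain state on that trajectory, it also returns the successors, the nominal row and the uncertainty set. A run may start at $x_0$ or at any state returned earlier. We count runs and place no limit on other computation. An algorithm has *error $\varepsilon$* on a class of chains if its root mean squared error is at most $\varepsilon$ on every chain in the class.

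### 3.1 Size of the Uncertainty Sets

The *radius* $\gamma(x)$ of a row is defined by

$$\gamma(x)^2:=\max_{z\in\mathcal Z_x}\sum_y\frac{(z(y)-p_x(y))^2}{p_x(y)},$$

with $\gamma=0$ at terminal states. Let $\kappa(x,y):=1-p_x(y)$ if $x$ is uncertain, and $\kappa(x,y):=0$ otherwise.

**Assumption 1** *The algorithm knows numbers $d\ge2$, $\Lambda>0$ and $B\ge0$ such that*

1. *every uncertain state has at most $d$ successors;*
2. *every possible trajectory satisfies $\sum_t\gamma(X_t)^2\le\Lambda$ and $\sum_t\kappa(X_t,X_{t+1})\le B$;*
3. *$\operatorname{Var}(R)\le1$ under the nominal chain.*

One may always take $B=T$. The third condition fixes the unit in which errors are measured. Precise states may have any number of successors.

Let $Q_d(T,\Lambda,\varepsilon)$ be the least worst-case expected number of runs among algorithms with error $\varepsilon$ on the chains that satisfy Assumption 1 with $B=T$.

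**Example 1 (Binomial Intervals).** A row with two successors and the interval $\hat p\pm z_*\sqrt{\hat p(1-\hat p)/n_{\rm obs}}$, clipped to $[0,1]$, has $\gamma^2\le z_*^2/n_{\rm obs}$ for every $\hat p\in(0,1)$.

**Example 2 (Rare Events).** An event with nominal probability $p\le1/2$ and the interval $p(1\pm\eta)$, where $\eta\le1$, has $\gamma^2\le2\eta^2p$. It contributes $p$ to the sum of the $\kappa$ if it does not occur, and at most 1 if it does.

### 3.2 Complexity Analysis

Our first result limits what any simulation method can achieve.

**Theorem 1** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $0<\Lambda\le T$, and let $m$ be an integer with $1\le m\le cT$. Suppose that either*

*(a) $\varepsilon\le(c\Lambda/m)^{m/2}$, or*

*(b) $\varepsilon\le1/16$ and $m\log(4m)\le c\Lambda$.*

*Then*

$$Q_2(T,\Lambda,\varepsilon)\ge(cT/m)^{(1-\delta)m}.$$

*The bound holds even if all radii are at most $\sqrt{\Lambda/T}$ and the algorithm knows everything about the chain except its terminal rewards. In case (b), it holds for chains with $R\in\{0,1\}$.*

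The construction divides the horizon into $m$ blocks, each with $n$ uncertain steps, where $n$ is of order $T/m$. Within a block, a hidden score moves in steps of order $n^{-1/2}$. Nature's ability to steer the score depends on the mean absolute size of those steps. We use two step distributions that have different mean absolute values but many equal moments, so that nearly $n$ observations are needed to distinguish them. Each observation is itself the type of a block one level further down. The costs of the levels therefore multiply.

Access to the simulator's code does not remove the difficulty when the radius exceeds $T^{-1/2}$ by a power of $T$.

**Proposition 1** *Fix $\delta\in(0,1/2)$. Consider $T$ coin tosses, with the state equal to the history and $R\in\{0,1\}$ computed by a given Boolean circuit. Specified tosses have probability of heads in $(1\pm T^{-1/2+\delta})/2$, and the others are fair. It is PSPACE-hard to distinguish $\overline f\ge3/4$ from $\overline f\le1/4$.*

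## 4 Analysis

We first rewrite (1) in terms of nominal expectations, and then estimate its solution recursively.

### 4.1 Formulation as a Fixed Point

For a function $u$ on the successors of a nonterminal state $x$, define

$$g_x(u):=\min_{z\in\mathcal Z_x}(z-p_x)\cdot u,\qquad \sigma_x(u)^2:=p_x\cdot u^2-(p_x\cdot u)^2.$$

Both are zero at terminal states. Since $z-p_x$ sums to zero, the Cauchy–Schwarz inequality gives

$$|g_x(u)-g_x(u')|\le\gamma(x)\,\sigma_x(u-u'),\qquad g_x(0)=0. \tag{2}$$

Let $(Gh)(x)$ be the expected sum of $h$ along a run from $x$, including $x$ itself. Equation (1) is then equivalent to

$$v=Gr+Gg(v). \tag{3}$$

The first term is the nominal value. Each substitution of (3) into itself adds one level of nesting and updates all periods at once. The number of levels that we need depends on $\Lambda$ and $\varepsilon$, but not on $T$.

### 4.2 Multilevel Simulation

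For $0<\varepsilon<1$, define

$$m(\Lambda,\varepsilon):=\max\{m\in\mathbb Z_{\ge0}:(\Lambda/m)^{m/2}>\varepsilon\},$$

where the expression equals 1 at $m=0$. The algorithm uses the parameters

$$k=m(60\Lambda,\varepsilon)+1,\qquad \beta=2e^2(4/\varepsilon^2)^{1/k},\qquad b=1+B/k.$$

---

**Algorithm 1** Multilevel Estimate of $\underline f$

Every call below uses fresh, independent randomness.

**Procedure** $\mathrm{Est}(n,x,M)$

1. For $\ell=0,\dots,n$, average $\lceil M\beta^{n-\ell}\rceil$ copies of $Y_\ell(x)$.
2. Return the sum of these averages.

Write $U_n(x)=\mathrm{Est}(n,x,8\beta b)$ and $U_{-1}(x)=0$.

**Procedure** $Y_\ell(x)$

1. Make one run from $x$. If $\ell=0$, return its total reward.
2. At each uncertain state $x'$ of the run, repeat the following a Poisson number of times, with mean $\beta\gamma(x')^2$:
   - Evaluate $U_{\ell-1}$ and $U_{\ell-2}$ at every successor of $x'$.
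   - Record $[g_{x'}(U_{\ell-1})-g_{x'}(U_{\ell-2})]/(\beta\gamma(x')^2)$.
3. Return the sum of the recorded numbers.

**Output** $\mathrm{Est}(k-1,x_0,8\beta)$.

---

Evaluating $g_x$ is a linear optimization in at most $d$ variables. For intervals, it can be done by the sorting rule in Proposition 2 of Goh et al.

**Theorem 2** *Under Assumption 1, Algorithm 1 has error $\varepsilon$. With $m=m(60\Lambda,\varepsilon)$, its expected number of runs is at most*

$$\frac{5200}{\varepsilon^2}\left[2600\,d\left(1+\frac{B}{m+1}\right)\right]^m.$$

Theorems 1 and 2 together give our main result.

**Theorem 3** *Fix $d\ge2$.*

*(i) Fix $\varepsilon\in(0,1)$ and let $0<\Lambda_T\le T$. Then $Q_d(T,\Lambda_T,\varepsilon)$ is bounded by a polynomial in $T$ if and only if $\sup_T\Lambda_T<\infty$. If $\varepsilon\le1/16$, the same equivalence holds for the subclass with $R\in[0,1]$ and all radii at most $\sqrt{\Lambda_T/T}$.*

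*(ii) There is an absolute constant $\Lambda_0$ such that, for $\Lambda_0\le\Lambda\le T/2$ and $\varepsilon\in(0,1)$,*

$$\log Q_d(T,\Lambda,\varepsilon)=\Theta\big(\Lambda\log(T/\Lambda)\big),$$

*where the implied constants depend only on $d$ and $\varepsilon$.*

*(iii) Fix $\Lambda>0$. The lower and upper limits of $\log Q_d(T,\Lambda,\varepsilon)/\log T$ as $T\to\infty$ are both*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

*Moreover, $Q_d(T,\Lambda,1/T)=T^{(2+o(1))\log T/\log\log T}$ as $T\to\infty$.*

**Remark 1** *The likelihood ratio of any one admissible chain to the nominal chain has second moment at most $e^\Lambda$. Importance sampling might therefore suggest that $\Lambda=O(\log T)$ is affordable. Part (i) shows that it is not, because finding the worst admissible value costs more than evaluating a given chain.*

### 4.3 Generalization to Discounted Chains

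In the model of Goh et al., row $i$ is a known mixture $\sum_k u_{ki}\mathbf z_k$ of factors $\mathbf z_k\in\mathcal Z_k$, and rewards are discounted by $\alpha$. Take $\alpha=1-1/H$ for an integer $H\ge2$. Let the rewards lie in $[0,1-\alpha]$, so that the net present value lies in $[0,1]$.

Suppose that each factor is either precise, or has at most $d$ successors and radius at most $\gamma_H\le1$. The simulator draws an initial state, a factor for a given state, or a nominal successor for a given factor. It reports rewards and uncertainty sets as before.

**Corollary 1** *Fix $d\ge2$ and $0<\varepsilon\le1/64$. The certainty intervals of this class can be estimated with error $\varepsilon$ from a number of simulator calls polynomial in $H$, in expectation, if and only if $\gamma_H=O(H^{-1/2})$.*

## 5 Application: Data Requirements of Patient-Level Models

### 5.1 Sample Size and Horizon

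Consider models with $R\in[0,1]$ whose uncertain rows are as in Example 1, with a fixed critical value $z_*$. Let the sample size $n_{\rm obs}(T)\ge z_*^2$ be even. We may take $\Lambda=z_*^2T/n_{\rm obs}$.

The chains built for Theorem 1(b) have exactly these intervals, with $\hat p=1/2$. Hence, for fixed $\varepsilon\le1/16$, the class has polynomial simulation cost if and only if $T/n_{\rm obs}(T)$ is bounded.

The row-wise model allows a clinical parameter that appears in many states to take a different value in each. If the parameter is known to be common to those states, the certainty interval computed here is an outer bound.

### 5.2 Rare Events

Suppose instead that the uncertain rows are as in Example 2. Assume that on every trajectory the nominal probabilities of the uncertain events sum to at most $h$, and that at most $s$ of these events occur. Then we may take $\Lambda=2\eta^2h$ and $B=h+s$.

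For fixed $\eta$, $h$ and $s$, the exponent in Theorem 2 is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and its base is bounded. Thus $\varepsilon^{-2-o(1)}$ runs suffice. The bound is unaffected by shortening the cycle length or adding patient attributes, as long as $\eta$, $h$ and $s$ are unchanged.

## 6 Conclusion

Under Assumption 1, certainty intervals can be computed without enumerating states. The exponential dependence on the horizon found in general control problems is replaced by dependence on the accumulated squared radius $\Lambda$. At fixed accuracy, bounded $\Lambda$ is necessary and sufficient for polynomial worst-case cost.

The results have three limitations. The constants in Theorem 2 are large, and we make no claim about numerical performance. The upper bound depends on the number of successors of an uncertain row. Finally, for rewards in $[0,1]$ we determine the threshold, but our exponents for growing $\Lambda$ differ by a factor of order $\log\Lambda$.

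## References

Beck, C., A. Jentzen, K. Kleinberg, T. Kruse. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Ben-David, S., R. Kothari. 2018. Randomized query complexity of sabotaged and composed functions. *Theory Comput* **14**(5) 1–27.

Cai, T. T., M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann Stat* **39**(2) 1012–1041.

Chen, Y., D. A. Goldberg. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Chen, Z., L. Epstein. 2002. Ambiguity, risk, and asset returns in continuous time. *Econometrica* **70**(4) 1403–1443.

E, W., M. Hutzenthaler, A. Jentzen, T. Kruse. 2021. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ Equ Appl* **2**, article 80.

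El Karoui, N., S. Peng, M. C. Quenez. 1997. Backward stochastic differential equations in finance. *Math Financ* **7**(1) 1–71.

Gavinsky, D., T. Lee, M. Santha, S. Sanyal. 2019. A composition theorem for randomized query complexity via max-conflict complexity. *Proc. ICALP*.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Oper Res* **56**(3) 607–617.

Goh, J., M. Bayati, S. A. Zenios, S. Singh, D. Moore. 2018. Data uncertainty in Markov chains: Application to cost-effectiveness analyses of medical innovations. *Oper Res* **66**(3) 697–715.

Goldwasser, S., M. Sipser. 1986. Private coins versus public coins in interactive proof systems. *Proc. STOC*, 59–68.

Hutzenthaler, M., A. Jentzen, T. Kruse. 2019. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. arXiv:1912.02571.

Iyengar, G. 2005. Robust dynamic programming. *Math Oper Res* **30**(2) 257–280.

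Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach Learn* **49** 193–208.

Lepski, O., A. Nemirovski, V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probab Theory Rel* **113** 221–253.

Li, M., Y. Hu, D. Kuhn, Y. Li. 2026. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper Res* **53**(5) 780–798.

Santha, M., U. V. Vazirani. 1986. Generating quasi-random sequences from semi-random sources. *J Comput Syst Sci* **33**(1) 75–87.

Şen, B., Y. Hu, D. Kuhn. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, A. 1992. IP = PSPACE. *J ACM* **39**(4) 869–877.

Shi, L., G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. 2023. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

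Syed, Y., G. Wang. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *Proc. ICML*.

## Appendix: Proofs

### Proof of Theorem 1

We treat $\overline f$. For $\underline f$, replace $R$ by $1-R$. Put

$$\gamma=\sqrt{\Lambda/T},\qquad J=\lceil5/\delta\rceil,\qquad n=\lfloor T/(4m)\rfloor.$$

We take $c\le1/8$, so that $n\ge2$, $n\ge T/(8m)$ and $m(2n+1)\le3T/4$. The proof has six steps.

**Step 1: Two step distributions.** By Descartes' rule of signs, the $J+2$ functions $1,t,t^2,t^4,\dots,t^{2J}$ are linearly independent on any $J+2$ distinct points of $(0,1]$. Some signed measure on those points therefore integrates $1,t^2,\dots,t^{2J}$ to zero and $t$ to a positive number. Its negative and positive parts have equal mass. Normalize them, and multiply each resulting variable by an independent fair sign.

This gives symmetric laws $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree through order $2J+1$, and for which

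$$\Delta:=\mathbb E_{\mu_1}|\zeta|-\mathbb E_{\mu_0}|\zeta|\in(0,1].$$

The number $\Delta$ depends only on $\delta$.

**Step 2: Random chains.** Fix $a\in(0,1]$, $\theta\in\mathbb R$, $\gamma'\in(0,\gamma]$ and an integer $D\ge2$. A *block of type* $\tau\in\{0,1\}$ is a tree of height $2n+1$. Its root is a precise *fan state* with score 0. The following round is repeated $n$ times.

- A fan state with score $s$ moves uniformly to one of $D$ *test states*.
- Each test state has an independent label $\xi=a\zeta/\sqrt n$, where $\zeta\sim\mu_\tau$. Its two successors are fan states with scores $s+\xi$ and $s-\xi$. The first has nominal probability $1/2$ and interval $(1\pm\gamma')/2$, so the radius is $\gamma'$.

After the last round, each fan state moves uniformly to one of $D$ *exits*, which inherit its score. Exit $y$, with score $s_y$, receives the type

$$\tau_y=\mathbf 1\{s_y+Z_y\ge\theta\},$$

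where the $Z_y$ are independent standard normal variables.

A level-0 chain of type $\tau$ is a terminal state with reward $\tau$. A level-$j$ chain of type $\tau$ is a block of type $\tau$ in which each exit $y$ is the root of an independent level-$(j-1)$ chain of type $\tau_y$. Nonterminal rewards are zero.

States are named by their positions in the tree. Scores, labels and types are not shown to the algorithm, so only the array of terminal rewards is random.

**Step 3: Values.** Let $\eta_1,\dots,\eta_n$ be signs with mean $\gamma'$, let $\xi_1,\dots,\xi_n$ be labels of type $\tau$, and let $Z$ be standard normal, all independent. Define

$$\pi_\tau:=\mathbb P\Big(\sum_{i=1}^n\eta_i|\xi_i|+Z\ge\theta\Big).$$

We use two choices of parameters.

*Choice A: $\gamma'^2n\le1$, $\theta=0$ and $a^2=\Delta/2$.* Regard $\pi_\tau$ as a function of $\gamma'$. It equals $1/2$ at $\gamma'=0$. With $S=\sum_{i<n}\eta_i|\xi_i|$ and $\varphi$ the standard normal density,

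$$\frac{d\pi_\tau}{d\gamma'}=\frac n2\,\mathbb E\int_{-|\xi_n|}^{|\xi_n|}\varphi(S+u)\,du.$$

We have $\varphi(0)(1-t^2/2)\le\varphi(t)\le\varphi(0)$ and $\mathbb ES^2+a^2/n\le2a^2$. Since $S$ is independent of $\xi_n$, the derivative lies between $1-a^2$ and $1$ times $\varphi(0)a\sqrt n\,\mathbb E_{\mu_\tau}|\zeta|$. Integrating gives

$$\pi_1-\pi_0\ge c_1\gamma'\sqrt n,\qquad c_1:=\varphi(0)(\Delta/2)^{3/2}. \tag{4}$$

*Choice B: $a=1$, and $\theta$ is halfway between the two means of $\sum_i\eta_i|\xi_i|$.* These means differ by $\gamma'\sqrt n\,\Delta$. By Hoeffding's lemma, the centered sum plus $Z$ is sub-Gaussian with variance parameter 2. Hence

$$\pi_1-\pi_0\ge1-2\exp(-\gamma'^2n\Delta^2/16). \tag{5}$$

In both uses below, $\pi_1>\pi_0$. Define

$$f_\tau^{(0)}=\tau,\qquad f_\tau^{(j)}=f_0^{(j-1)}+\big(f_1^{(j-1)}-f_0^{(j-1)}\big)\pi_\tau,$$

so that

$$f_1^{(m)}-f_0^{(m)}=(\pi_1-\pi_0)^m. \tag{6}$$

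We claim that the best-case value of a level-$m$ chain of type $\tau$ converges in probability to $f_\tau^{(m)}$ as $D\to\infty$.

To see this, consider a fan state with score $s$ and $i$ rounds remaining in a level-$j$ block. Give it the *ideal value*

$$f_0^{(j-1)}+\big(f_1^{(j-1)}-f_0^{(j-1)}\big)\,\mathbb P\Big(s+\sum_{l=1}^i\eta_l|\xi_l|+Z\ge\theta\Big),$$

where the labels have the type of the block. Give a terminal state its reward. Give a test state the largest expected ideal value of its successors that its interval permits. Ideal values are nondecreasing in $s$, so this maximum puts probability $(1+\gamma')/2$ on the score $s+|\xi|$.

Condition on the random variables above a given fan state. The ideal values of its $D$ successors are then i.i.d. in $[0,1]$, and their mean is the ideal value of the fan state. There are at most $D^T$ fan states. By Hoeffding's inequality, all the corresponding averages are within $t$ of their means, except with probability $2D^Te^{-2Dt^2}$. On that event, backward induction shows that the true and ideal values of the root differ by at most $Tt$. This proves the claim.

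**Step 4: One block conceals its type.** Let $q=\lfloor n^{1-\delta}\rfloor$. Consider an adaptive procedure that asks for the types of at most $q$ distinct exits of a block. We first show that the laws of its answers under $\tau=0$ and $\tau=1$ satisfy

$$\mathrm{TV}\le n^{-3}. \tag{7}$$

The paths to the queried exits meet at most $qn$ test states. Generate labels in the order in which these states are first met, and change their laws from type 0 to type 1 one at a time. Two consecutive experiments differ only in the law of one label $\xi$.

That label affects the answers only through at most $q$ variables $\pm\xi+Z_y$. The answers can therefore be generated from $q$ independent $N(\xi,1)$ variables and other randomness independent of $\xi$. By sufficiency of the sample mean, the distance between the two experiments is at most the distance between the two laws of $\sqrt q\,\xi+Z$.

The density of $N(u,1)$ relative to $N(0,1)$ is $\sum_j u^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The moments of $\sqrt q\,\xi$ agree through order $2J+1$, and $|\sqrt q\,\xi|\le\sqrt{q/n}\le1$. Bounding the $L^1$ norm by the $L^2$ norm, the distance is at most

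$$\frac12\Big(\sum_{j\ge2J+2}\frac{4(q/n)^j}{j!}\Big)^{1/2}\le(q/n)^J\le n^{-5}.$$

Summing over the $qn$ changes gives (7).

We now put (7) in a form that can be iterated. Call two laws $P_0,P_1$ on bit arrays *$\omega$-concealed* if there is a randomized responder, holding a sealed bit $\tau$, with the following properties.

- **(C1)** For each $\tau$, its answers to any adaptive queries have the same law as answers read from one array drawn from $P_\tau$.
- **(C2)** For any querier whose randomness is independent of the responder's, the probability that the responder opens the seal is at most $\omega\,\mathbb EN$. Here $N$ counts the queries up to and including the one that causes the opening, or all queries if there is no opening.

Before opening the seal, the responder makes no use of $\tau$.

We claim that the exit types of a block are $(2/q)$-concealed. Repeated queries are answered from memory, so assume that queries are distinct. Given a history $h$, let $\alpha_\tau(h)$ be the conditional probability under $P_\tau$ that the next answer is 1. Every history has positive probability under both laws.

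The responder draws a fresh uniform variable $V$ and answers $\mathbf 1\{V\le\alpha_\tau(h)\}$, which gives (C1). It opens the seal if $V$ lies between $\alpha_0(h)$ and $\alpha_1(h)$, and in any case at the $q$th query.

Fix a deterministic querier, and write $h0$ and $h1$ for the two extensions of $h$. Then

$$P_0(h)\big(\alpha_0(h)-\alpha_1(h)\big)=(1-\alpha_1(h))\big[P_0(h1)-P_1(h1)\big]-\alpha_1(h)\big[P_0(h0)-P_1(h0)\big].$$

Summing absolute values and using (7), the probability of opening at any given query before the $q$th is at most $2n^{-3}$. Averaging over the querier's randomness,

$$\mathbb P(\text{open})\le2qn^{-3}\,\mathbb P(N\ge1)+\mathbb P(N\ge q)\le(2/q)\,\mathbb EN.$$

Thus (C2) holds with $\omega:=2/q\le4n^{\delta-1}$.

**Step 5: Concealment multiplies.** We show by induction that the terminal rewards of a level-$j$ chain are $\omega^j$-concealed. At level 0, the responder opens the seal at the first query.

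At level $j$, use a separate level-$(j-1)$ responder for each exit $y$. When that responder opens its seal, obtain $\tau_y$ by querying the block responder of Step 4.

To verify (C1), first replace the block responder by a previously drawn array $(\tau_y)$. Then, conditional on this array, replace the inner responders by previously drawn arrays one at a time. Each replacement preserves the law of the answers, by (C1) for the responder being replaced.

To verify (C2), stop the interaction when the block responder opens its seal. Let $N_y$ be the number of queries sent to responder $y$ by then. Until responder $y$ opens its own seal, the rest of the system acts on it as a randomized querier. It therefore opens with probability at most $\omega^{j-1}\mathbb EN_y$. Each such opening is one query to the block responder, so

$$\mathbb P(\text{open})\le\omega\sum_y\omega^{j-1}\,\mathbb EN_y=\omega^j\,\mathbb EN.$$

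**Step 6: Completing the chains.** We place $n_0=T-m(2n+1)\ge T/4$ further steps before the level-$m$ chain.

In case (a), use Choice A with $\gamma'=\min(\gamma,n^{-1/2})$. The additional steps generate signs $s_1,\dots,s_{n_0}$, each nominally fair with radius $\gamma$. Every sign sequence leads to a copy of the *same* random level-$m$ chain, with its rewards multiplied by

$$w(s)=\prod_{i=1}^{n_0}\frac{1+\gamma s_i}{\sqrt{1+\gamma^2}}\ge0.$$

Under the nominal chain, $\mathbb ER^2\le\mathbb Ew^2=1$. The best-case value is multiplied by $(1+\gamma^2)^{n_0/2}\ge2^{\Lambda/8}$.

Put $u=\Lambda/(8m)$. Then $\gamma'^2n\ge\min(u,1)$ and $2^{\Lambda/8}=(4^u)^{m/2}\ge\max(u,1)^{m/2}$. By (4) and (6), the limiting values of the two types differ by at least $(c_1^2u)^{m/2}$. This is at least $8\varepsilon$ if $c\le c_1^2/512$.

In case (b), use Choice B with $\gamma'=\gamma$, and make the additional steps deterministic. Then $R\in\{0,1\}$. If $c\le\Delta^2/128$, inequality (5) gives $\pi_1-\pi_0\ge1-1/(2m)$. By (6), the limiting values differ by at least $1/2\ge8\varepsilon$.

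In both cases, every realization satisfies Assumption 1 with $d=2$ and $B=T$. Choose $D$ so large that, for each type, $\overline f$ is less than $\varepsilon$ from its limit with probability at least $8/9$.

An algorithm with error $\varepsilon$ is within $3\varepsilon$ of $\overline f$ with probability at least $8/9$. Its output therefore identifies the type with probability at least $7/9$, and its two output laws have $\mathrm{TV}\ge1/2$.

Suppose that the algorithm uses at most $Q$ runs in expectation on every chain. Each run reads one entry of the reward array. Execute the algorithm against the responder of Step 5 for both types, using the same random numbers. The outputs agree unless the seal is opened, so $\mathrm{TV}\le\omega^mQ$. Consequently,

$$Q\ge\tfrac12\big(n^{1-\delta}/4\big)^m\ge(cT/m)^{(1-\delta)m},$$

provided that $c\le8^{-1-1/(1-\delta)}$. $\square$

### Proof of Proposition 1

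Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier (Shamir 1992, Goldwasser and Sipser 1986). We may assume that some prover achieves acceptance probability at least $0.9$ on members, and that no prover exceeds $0.1$ on nonmembers. Let the transcript have $L$ bits, sent in a fixed order.

Represent each verifier bit by a fair toss. Represent each prover bit by the majority of $n$ uncertain tosses, where $n$ is odd, polynomial in $L$, and satisfies $n^{2\delta}\ge10L^2$. Pad the horizon to $T=Ln$. The circuit decodes the transcript and applies the verifier.

Any choice of rows defines a randomized prover, so $\overline f\le0.1$ on nonmembers. On members, bias each group of tosses toward the bit that the successful prover would send. With $\gamma=T^{-1/2+\delta}$, we have $\gamma^2n\ge10L$. By Hoeffding's inequality, the probability that some majority is wrong is at most $Le^{-\gamma^2n/2}\le0.01$. Hence $\overline f\ge0.89$. $\square$

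### Proof of Theorem 2

By the definition of $k$, we have $(60\Lambda/k)^{k/2}\le\varepsilon$. Therefore $\beta\ge4$ and $\beta\Lambda\le8e^2k/60\le k$.

Let $(X_s)$ be a nominal trajectory from $x_0$, with natural filtration $(\mathcal F_s)$. Write $\gamma_s=\gamma(X_s)$ and $\kappa_s=\kappa(X_s,X_{s+1})$. Define

$$\Gamma_s=\exp\Big(\beta\sum_{j\le s}\gamma_j^2\Big),\qquad K_s=\exp\Big(\frac1b\sum_{j<s}\kappa_j\Big),\qquad W_s=\Gamma_sK_s,$$

with $\Gamma_{-1}=1$. The weight $W_s$ is $\mathcal F_s$-measurable and lies in $[1,e^{2k}]$. From $e^u-1\ge u$ and telescoping,

$$\sum_{j>s}\frac{\gamma_j^2}{\Gamma_j}\le\frac1{\beta\Gamma_s},\qquad\sum_{s<j}\kappa_sK_s\le bK_j. \tag{8}$$

For a function $\phi$ on the states, let

$$\|\phi\|^2:=\mathbb E\sum_{s<T}W_s\,\phi(X_s)^2\,\mathbf 1\{\gamma_s>0\}.$$

**Lemma 1** *If $|h(x)|\le\gamma(x)\phi(x)$ for all $x$, and $u=Gh$, then $u(x_0)^2+\|\sigma(u)\|^2\le\|\phi\|^2/\beta$.*

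*Proof.* We may set $\phi=0$ wherever $\gamma=0$. At a nonterminal state, $u(x)=h(x)+p_x\cdot u$. The Cauchy–Schwarz inequality gives

$$u(x)^2\le\big(1+\beta\gamma(x)^2\big)\Big[(p_x\cdot u)^2+\frac{\phi(x)^2}\beta\Big]\le e^{\beta\gamma(x)^2}\Big[p_x\cdot u^2-\sigma_x(u)^2+\frac{\phi(x)^2}\beta\Big].$$

Take $x=X_s$, multiply by $\Gamma_{s-1}K_s$, and use $W_s\le\Gamma_sK_{s+1}$. With $A_s=\mathbb E[\Gamma_{s-1}K_su(X_s)^2]$, this yields

$$A_s+\mathbb E\big[W_s\sigma_{X_s}(u)^2\big]\le A_{s+1}+\mathbb E\big[W_s\phi(X_s)^2\big]/\beta.$$

Sum over $s<T$, noting that $A_0=u(x_0)^2$ and $A_T=0$. $\square$

The rest of the proof has four steps.

**Step 1: The induction hypothesis.** Let $v_0=Gr$. Orthogonality of martingale increments gives

$$\operatorname{Var}Y_0(x)=\big(G\,\sigma(v_0)^2\big)(x). \tag{9}$$

In particular, $\mathbb E\sum_s\sigma_{X_s}(v_0)^2=\operatorname{Var}R\le1$. By (2), (3) and Lemma 1,

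$$\|\sigma(v)\|\le e^k+\beta^{-1/2}\|\sigma(v)\|.$$

Hence $\|\sigma(v)\|^2\le C_0:=4e^{2k}$.

At uncertain states, define $\phi_n(x)^2=\mathbb E\,\sigma_x(U_n-v)^2$, where $U_n$ is evaluated independently at the successors. Set $\phi_n=0$ elsewhere. With $\rho=2/\beta\le1/2$, we prove that

$$\|\phi_n\|^2\le C_0\,\rho^{n+1}\qquad(n\ge-1). \tag{10}$$

We have just proved the case $n=-1$. Fix $n\ge0$ and assume (10) for all smaller indices.

**Step 2: Variances.** For $1\le\ell\le n$, put $\psi_\ell=\phi_{\ell-1}+\phi_{\ell-2}$. The induction hypothesis gives $\|\psi_\ell\|^2\le4C_0\rho^{\ell-1}$.

By (2), the difference $g_x(U_{\ell-1})-g_x(U_{\ell-2})$ has second moment at most $\gamma(x)^2\psi_\ell(x)^2$. Conditional on its run, $Y_\ell$ is a sum of independent compound Poisson variables. For a run starting in layer $s+1$, its conditional second moment is therefore at most

$$\Big(\sum_{j>s}\gamma_j\psi_\ell(X_j)\Big)^2+\frac1\beta\sum_{j>s}\psi_\ell(X_j)^2\le\frac\rho{\Gamma_s}\sum_{j>s}\Gamma_j\psi_\ell(X_j)^2.$$

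The inequality uses Cauchy–Schwarz, the first part of (8), and $\Gamma_j\ge\Gamma_s$.

Let $V_\ell(x)=\operatorname{Var}Y_\ell(x)$. Put $h_0=\sigma(v_0)^2$, and $h_\ell=\rho\psi_\ell^2$ for $\ell\ge1$. Together with (9), we have shown that for $0\le\ell\le n$ and $s\ge-1$,

$$\Gamma_sV_\ell(X_{s+1})\le\mathbb E\Big[\sum_{j>s}\Gamma_jh_\ell(X_j)\,\Big|\,\mathcal F_{s+1}\Big],\qquad \mathbb E\sum_jW_jh_\ell(X_j)\le4C_0\rho^\ell.$$

We use the first inequality in two ways. Taking $s=-1$ bounds the variance at the root. Multiplying by $\kappa_sK_s$, which is $\mathcal F_{s+1}$-measurable, and summing over $s\ge0$ allows us to apply the second part of (8). The results are

$$V_\ell(x_0)\le4C_0\rho^\ell,\qquad\mathbb E\sum_{s<T}W_s\kappa_sV_\ell(X_{s+1})\le4bC_0\rho^\ell. \tag{11}$$

Since $\rho\beta=2$, we also have

$$\sum_{\ell=0}^n\rho^\ell\beta^{\ell-n}\le2\rho^n. \tag{12}$$

**Step 3: Error.** The means of the levels telescope, so that

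$$\mathbb EU_n-v=G\big(\mathbb Eg(U_{n-1})-g(v)\big).$$

By (2), the argument of $G$ is at most $\gamma\phi_{n-1}$ in absolute value. Lemma 1 and the induction hypothesis give

$$\big(\mathbb EU_n(x_0)-v(x_0)\big)^2+\|\sigma(\mathbb EU_n-v)\|^2\le C_0\rho^n/\beta. \tag{13}$$

At an uncertain state, independence across successors gives

$$\phi_n(x)^2=\sigma_x(\mathbb EU_n-v)^2+\sum_yp_x(y)\,\kappa(x,y)\operatorname{Var}U_n(y).$$

Also, $\operatorname{Var}U_n\le\sum_\ell V_\ell/(8\beta b\,\beta^{n-\ell})$. Combining these facts with (11)–(13),

$$\|\phi_n\|^2\le\frac{C_0\rho^n}\beta+\frac{8bC_0\rho^n}{8\beta b}=C_0\rho^{n+1}.$$

This proves (10).

The output of Algorithm 1 has the same mean as $U_{k-1}(x_0)$. Its squared bias is at most $C_0\rho^{k-1}/\beta$ by (13), and its variance has the same bound by (11) and (12). Its mean squared error is therefore at most

$$C_0\rho^k=4(2e^2/\beta)^k=\varepsilon^2.$$

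**Step 4: Number of runs.** Let $\lambda(x)$ be the largest sum of squared radii along a trajectory from $x$, including $x$. Let $L=64d\beta b$. We claim that $Y_\ell(x)$ uses at most $L^\ell e^{\beta\lambda(x)}$ runs in expectation. This is clear for $\ell=0$.

Suppose that the claim holds through level $n$. Since $L\ge2\beta$, a call to $\mathrm{Est}(n,x,M)$ with $M\ge1$ uses at most

$$\sum_{\ell=0}^n2M\beta^{n-\ell}L^\ell e^{\beta\lambda(x)}\le4ML^ne^{\beta\lambda(x)} \tag{14}$$

runs in expectation. Every successor $y$ of $X_s$ satisfies $\lambda(y)\le\lambda(X_s)-\gamma_s^2$. One repetition at $X_s$ within $Y_{n+1}$ makes at most $2d$ calls with $M=8\beta b$, so it costs at most $L^{n+1}e^{\beta(\lambda(X_s)-\gamma_s^2)}$. The expected number of repetitions is $\beta\gamma_s^2$, and

$$\beta\gamma_s^2\,e^{\beta(\lambda(X_s)-\gamma_s^2)}\le e^{\beta\lambda(X_s)}-e^{\beta\lambda(X_{s+1})}.$$

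Summing along the run, $Y_{n+1}(x)$ costs at most $1+L^{n+1}(e^{\beta\lambda(x)}-1)$. This proves the claim.

Finally, apply (14) with $n=k-1$ and $M=8\beta$, using $\beta\lambda(x_0)\le k$. The expected number of runs is at most

$$32e^k\beta^k(64db)^{k-1}=128(2e^3)^k(64db)^{k-1}\varepsilon^{-2}\le5200\,(2600\,db)^{k-1}\varepsilon^{-2}.\qquad\square$$

### Proof of Theorem 3

If $m\ge60e\Lambda$, then $(60\Lambda/m)^{m/2}\le e^{-m/2}$. Hence

$$\lfloor60\Lambda\rfloor\le m(60\Lambda,\varepsilon)\le164\Lambda+2\log(1/\varepsilon). \tag{15}$$

We apply Theorem 2 with $B=T$, and note that $Q_d\ge Q_2$.

(i) If $\Lambda_T$ is bounded, Theorem 2 and (15) give a polynomial bound. Otherwise, take a subsequence along which $\Lambda_T\to\infty$, and set $\delta=1/2$. For every fixed $m$, condition (a) of Theorem 1 eventually holds on this subsequence, and so does condition (b) if $\varepsilon\le1/16$. The cost is then at least $(cT/m)^{m/2}$. Since $m$ is arbitrary, no polynomial bound holds.

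(ii) The upper bound follows from Theorem 2, (15) and $T/\Lambda\ge2$. For the lower bound, take $\delta=1/2$, $\Lambda_0=1/c$ and $m=\lfloor c\Lambda\rfloor$. Condition (a) holds, and Theorem 1 gives $\log Q_d\ge(c\Lambda/4)\log(T/\Lambda)$.

(iii) For fixed $\Lambda'>0$, the integer $m(\Lambda',\varepsilon)$ is the largest solution of $(m/2)\log(m/\Lambda')<\log(1/\varepsilon)$. Thus

$$m(\Lambda',\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

By Theorems 1(a) and 2, for small $\varepsilon$ both limits lie between $(1-\delta)\,m(c\Lambda,\varepsilon)$ and $m(60\Lambda,\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to0$.

For $\varepsilon=1/T$, the same two theorems apply with $m\sim2\log T/\log\log T$. Since $m\to\infty$ and $\log m=o(\log T)$, the last assertion follows in the same way. $\square$

### Proof of Corollary 1

Goh et al. (Theorem 1 and equation (5)) show that $\underline f=\boldsymbol\pi_0\cdot\mathbf v$, where $\boldsymbol\pi_0$ is the initial distribution and $\mathbf v$ is the unique solution of

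$$v_i=r_i+\alpha\sum_ku_{ki}\min_{\mathbf z\in\mathcal Z_k}\mathbf z\cdot\mathbf v.$$

Starting from zero, $T'=\lceil H\log(2/\varepsilon)\rceil$ iterations of this equation approximate $\mathbf v$ to within $\varepsilon/2$.

These iterations are the backward induction (1) of a layered chain with horizon $2T'+1$. Its first step draws from $\boldsymbol\pi_0$. It then alternates a precise step from state $i$ to factor $k$, taken with probability $u_{ki}$, with a step governed by $\mathcal Z_k$. State $i$ earns $\alpha^tr_i$ in period $t<T'$, and all other rewards are zero. This chain has $R\in[0,1]$ and $\Lambda\le\gamma_H^2T'$. If $\gamma_H^2H$ is bounded, Theorem 2 with error $\varepsilon/2$ gives a polynomial number of calls.

Conversely, take the chains of Theorem 1(b) with $T=H$ and $\Lambda=\gamma_H^2H$. Make each terminal state absorbing, with a reward per period equal to $1-\alpha$ times its terminal bit. Let each row be its own factor. The value of the resulting discounted chain is $\alpha^H\ge1/4$ times the original value. Error $\varepsilon\le1/64$ therefore yields error at most $1/16$ for the original chain.

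Each simulator call reveals at most one new terminal reward, so the lower bound of Theorem 1(b) applies to the number of calls. If $\gamma_H^2H$ is unbounded, the argument for Theorem 3(i) excludes a polynomial bound. $\square$
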